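# ROOT-N CONSISTENCY AND EFFICIENCY OF PENALIZED LEAST SQUARES FOR SEPARABLE REGRESSION MODELS UNDER GENERAL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a separable regression model the mean is linear in a coefficient $\delta$ and nonlinear in a finite dimensional parameter $\theta$. Yu and Ruppert (2004) obtained root-n consistency for a spline single-index model with $\delta$ in a Euclidean space of fixed dimension. We let $\delta$ range over any separable Hilbert space. The smoothing parameter has order $1/n$, and the profile criterion is divided by the residual degrees of freedom. We assume that the basis is Lipschitz in $\theta$ and that the errors have a common variance and enough moments. For fixed designs we prove a finite sample root-n bound under a separation condition. For normal errors and bounded $\theta$, no estimator satisfies such a bound locally uniformly unless this condition holds. For random designs with a bounded differentiable basis and a small-ball identification condition, the estimator is asymptotically normal, and efficient for normal errors. No entropy bound, rate of eigenvalue decay, or smoothness of the least favorable direction is assumed. Under identifiability and nonsingularity conditions, this covers partially linear models with $k$ indices, a link of Sobolev smoothness above $k/2+1$, and any covariate density with finite variance. For one index and bounded index covariates, the ordinary penalized cubic spline estimator has the same limit once the knot spacing is $o(n^{-1/3})$.

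*Key words and phrases:* Degrees of freedom, multiple-index model, penalized spline, ridge regression, semiparametric efficiency, variable projection.

## 1. Introduction

We study the separable regression model

$$y_i=\langle\delta_0,B(\phi_0,v_i)\rangle+\beta_0^{\mathsf T}z_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

in which

(i) $v_i=(x_i,z_i)$ is observed, $z_i\in\mathbf R^{d_z}$, and $B$ is a known function with values in a separable Hilbert space $\mathcal H$;

(ii) $\phi_0$ lies in a compact Euclidean set $\Phi$, while $\beta_0\in\mathbf R^{d_z}$ and $\delta_0\in\mathcal H$ are unrestricted;

(iii) given the design, the errors are independent and centered, with a common variance $\sigma^2>0$.

The leading example has mean $\eta_0(\alpha(\phi_0)^{\mathsf T}x)+\beta_0^{\mathsf T}z$. Here $\delta_0$ is the link function $\eta_0$, and $B$ represents evaluation at the index.

Yu and Ruppert (2002) fit this example by penalized splines. Yu and Ruppert (2004) remove the bounds on $\beta$ and $\delta$ by eliminating them through ridge regression, and they suggest that the idea should extend to multiple-index and other separable models. Their theory takes the link to be a spline with fixed knots. It also needs a positive definite limiting Gram matrix, and in infinite dimensions the Gram operator has no bounded inverse.

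Results for a nonparametric link have used other methods and further assumptions. Kernel methods are treated by Härdle, Hall and Ichimura (1993), Carroll, Fan, Gijbels and Wand (1997) and, for several indices, Ma and Zhu (2014). These authors impose smoothness on the covariate distribution. The closest spline result is that of Kuchibhotla and Patra (2020), who prove efficiency for links with two square integrable derivatives. Their conditions, in the arXiv version, include smoothness of $E(x\mid\alpha^{\mathsf T}x=u)$ in both $u$ and $\alpha$. General theories of sieves and penalties (Shen (1997), Ding and Nan (2011)) use entropy bounds, rates for the nuisance estimator, and regularity of the least favorable direction.

More is known for *linear* functionals of a regression function in a fixed class. Two-point lower bounds are attained for every design (Donoho (1994)). Ridge regression with smoothing parameter of order $1/n$ is efficient or rate optimal under weak conditions (Hirshberg, Maleki and Zubizarreta (2019), Mou, Ding, Wainwright and Bartlett (2023), Tuo and Zou (2024)). We take our smoothing parameter from this literature. Its arguments do not cover (1), where the function class moves with $\phi$, the criterion is not convex, and the noise enters quadratically.

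In this paper we show that ridge regression gives a root-n theory for (1) in any separable Hilbert space. The main ingredient is a bound on the smoother matrix: at smoothing parameter $1/n$, it moves by at most $C\sqrt n|\phi-\phi'|$ in Hilbert–Schmidt norm, whatever the dimension of $\mathcal H$. The centered quadratic noise term is therefore no larger than the linear one. Its mean is removed by dividing by the residual degrees of freedom.

The principal result is Theorem 3, on efficiency. Applied to index models, it needs no smoothness of the covariate density or of any conditional mean of the covariates. The density need not be bounded above or below, and there is no trimming or sample splitting. Our results concern global minimizers. They do not cover unequal error variances, which Kuchibhotla and Patra allow, or a smoothing parameter chosen by cross-validation.

Section 2 states the results, and Sections 3 to 5 prove them.

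## 2. Model and Main Results

### 2.1. Model and estimators

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Let $\theta=(\phi,\beta)\in\Theta=\Phi\times\mathbf R^{d_z}\subset\mathbf R^p$. Let $Z$ have rows $z_i^{\mathsf T}$, and define $B_\phi:\mathcal H\to\mathbf R^n$ by $(B_\phi\delta)_i=\langle\delta,B(\phi,v_i)\rangle$. For a bounded, self-adjoint, positive semi-definite operator $D$, put

$$Q(\theta)=\min_{\delta\in\mathcal H}\big\{|y-Z\beta-B_\phi\delta|^2+\langle\delta,D\delta\rangle\big\}. \tag{2}$$

The expression in braces is $n$ times the penalized criterion of Yu and Ruppert (2004) with $\lambda_n=1/n$. Unlike their profile criterion (9), $Q$ retains the penalty. Define

$$A_\phi=B_\phi^*B_\phi+D,\qquad H_\phi=B_\phi A_\phi^{-1}B_\phi^*,\qquad \tau(\phi)=\operatorname{tr}H_\phi,\qquad G(\theta)=\frac{Q(\theta)}{n-\tau(\phi)}.$$

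The *corrected* estimator $\hat\theta$ is any measurable minimizer of $G$ over $\Theta$. The *ordinary* estimator $\tilde\theta$ is any measurable minimizer of $Q$.

For fixed designs we allow an approximation error $b\in\mathbf R^n$, so that

$$\mu=Ey=B_{\phi_0}\delta_0+Z\beta_0+b,\qquad M=1+\|\delta_0\|+|b|.$$

Let $\rho(\theta)^2$ be the value of (2) with $\mu$ in place of $y$.

### 2.2. Main results

We begin with fixed designs. The objects $\mathcal H$, $B$ and $D$ may depend on $n$. Let $L,K\ge1$.

**Assumption 1.** *For some $q>\max(p,2)$, $E|\epsilon_i|^{2q}\le L^{2q}$ for all $i$.*

**Assumption 2.** *$\|D\|\le L^2$ and, for all $\phi,\phi'\in\Phi$,*

$$\|Z\|_2+\|B_\phi\|_2\le L\sqrt n,\qquad \|B_\phi-B_{\phi'}\|_2\le L\sqrt n\,|\phi-\phi'|,\qquad n^{-1}B_\phi^*B_\phi+D\ge L^{-2}I.$$

**Assumption 3.** *$\sqrt n\,|\theta-\theta_0|\le K\{M+\rho(\theta)\}$ for all $\theta\in\Theta$.*

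The last inequality of Assumption 2 replaces positive definiteness of the Gram matrix. It is automatic when $D=I$.

**Theorem 1.** *Under Assumptions 1–3, $\hat\theta$ exists for $n\ge n_0(L)$, and for all $t\ge1$,*

$$P\big(\sqrt n\,|\hat\theta-\theta_0|>CMt\big)\le Ct^{p-q}+t^{-2}, \tag{3}$$

*where $C=C(L,K,p,q)$. If Assumption 1 is replaced by $E\exp(\epsilon_i^2/L^2)\le2$, then with $C=C(L,K)$,*

$$P\Big(\sqrt n\,|\hat\theta-\theta_0|>C\big\{M+\sqrt{p\log(ep)}+t\big\}\Big)\le e^{-t^2}. \tag{4}$$

*The same conclusions hold for $\tilde\theta$ if, in addition,*

$$|\tau(\phi)-\tau(\phi_0)|\le L(1+\sqrt n\,|\phi-\phi_0|)\quad\text{for all }\phi\in\Phi. \tag{5}$$

The correction cannot be omitted in general. Take $n=3N$, $\mathcal H=\mathbf R^{N+1}$, $D=I$ and $\Phi=[-1,1]$. Let $N$ observations have mean $\delta_1\cos\phi$, let $N$ have mean $\delta_1\sin\phi$, and let the rest have means $e^\phi\delta_2,\dots,e^\phi\delta_{N+1}$. Take $\phi_0=0$, true coefficient $(1,0,\dots,0)$ and normal errors. All three assumptions hold, since $\rho(\phi)^2\ge N\sin^2\phi$. But $Q/N$ converges uniformly to $2\sigma^2+\sin^2\phi+\sigma^2/(1+e^{2\phi})$, which is not minimized at $0$. Thus $\tilde\theta$ is inconsistent.

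Assumption 3 is necessary for a bound of the form (4), even for estimators that are given a bound on $\|\delta_0\|$. We state this for $d_z=0$. Linear covariates can be appended to $B$ as unpenalized coordinates.

**Theorem 2.** *Let $d_z=0$ and $b=0$. Fix $\Phi$ and $\sigma$, let the errors be normal, and take a sequence of designs satisfying Assumption 2 with the same $L$. For any vectors $\mu_n^*\in\mathbf R^n$, put $\mathcal P_n(\gamma)=\{(\phi,\delta):|B_\phi\delta-\mu_n^*|\le\gamma\sqrt n\}$. The following statements are equivalent, each being asserted for some $\gamma>0$, some $C\ge1$ and all large $n$.*

*(a) For every $M',t\ge1$ there is an estimator $\check\phi$ such that*

$$P\big(\sqrt n\,|\check\phi-\phi_0|>C(M'+t)\big)\le e^{-t^2}$$

*whenever $(\phi_0,\delta_0)\in\mathcal P_n(\gamma)$ and $1+\|\delta_0\|\le M'$.*

*(b) Assumption 3 holds with $K=C$ at every $(\phi_0,\delta_0)\in\mathcal P_n(\gamma)$.*

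*(c) Statement (a) holds with $\check\phi=\hat\phi$ for all $M'$ and $t$.*

We turn to random designs. Let $(v_i,y_i)$ be independent copies of $(v,y)$ satisfying (1), with $\mathcal H$, $B$ and $D$ fixed and $\phi_0$ interior to $\Phi$. Assumption 1 is now understood conditionally on the design. Put

$$m(v;\theta,\delta)=\langle\delta,B(\phi,v)\rangle+\beta^{\mathsf T}z,\qquad m_0(v)=m(v;\theta_0,\delta_0),\qquad \Sigma(\phi)=E\,B(\phi,v)\otimes B(\phi,v).$$

The minimum in (2) may be restricted to a closed subspace $\mathcal H_n$, such as a spline space. The smoother matrix is then that of the restricted fit.

**Assumption 4.** *For some $c_0>0$ the following hold.*

*(i) $E|z|^2<\infty$, $B(\phi_0,v)$ is bounded, and $\|B(\phi,v)-B(\phi',v)\|\le\ell(v)|\phi-\phi'|$ with $E\ell(v)^2<\infty$. Also $\Sigma(\phi)+D\ge c_0I$ on $\Phi$.*

*(ii) Almost surely $B(\cdot,v)$ is differentiable at $\phi_0$, with partial derivatives $\dot B_j(v)$. If $\langle\delta,B(\phi_0,v)\rangle=0$ almost surely, then $\langle\delta,\dot B_j(v)\rangle=0$ almost surely.*

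*(iii) $P\big(|m(v;\theta,\delta)-m_0(v)|\ge c_0|\theta-\theta_0|\big)\ge c_0$ for all $\theta\in\Theta$ and $\delta\in\mathcal H$.*

*(iv) Every $\delta\in\mathcal H$ is the limit of a sequence whose $n$th term lies in $\mathcal H_n$. For $\delta_0$, this sequence $\delta_n$ can be chosen with $nE\langle\delta_n-\delta_0,B(\phi_0,v)\rangle^2\to0$.*

Condition (ii) says that the regression function determines the score. Condition (iii) is identifiability in the small-ball form of Mendelson (2015). Condition (iv) holds trivially if $\mathcal H_n=\mathcal H$.

Let $w=\nabla_\theta m(v;\theta_0,\delta_0)$, and let $\mathcal T$ be the closure in $L^2$ of $\{\langle\delta,B(\phi_0,v)\rangle:\delta\in\mathcal H\}$. Let $a(v)$ be $w$ minus its coordinatewise projection on $\mathcal T$, and put $\Omega=E\,a(v)a(v)^{\mathsf T}$.

**Theorem 3.** *Under Assumptions 1 and 4, $\Omega$ is nonsingular, $\hat\theta$ exists with probability tending to one, and*

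$$\sqrt n(\hat\theta-\theta_0)=\Omega^{-1}\frac1{\sqrt n}\sum_{i=1}^na(v_i)\epsilon_i+o_p(1)\ \xrightarrow{d}\ N(0,\sigma^2\Omega^{-1}), \tag{6}$$

$$n\log\{G(\theta_0)/G(\hat\theta)\}\ \xrightarrow{d}\ \chi^2_p. \tag{7}$$

*The same holds for $\tilde\theta$ and $Q$ if (5) holds with probability tending to one for some fixed $L$ and, for every $R$,*

$$\sup_{\sqrt n|\phi-\phi_0|\le R}|\tau(\phi)-\tau(\phi_0)|=o_p(1). \tag{8}$$

For normal errors the efficient score is $a(v)\epsilon/\sigma^2$, so (6) is semiparametric efficiency. The limit (7) gives confidence sets without estimating $a$ or $\Omega$.

### 2.3. Index models

Let $m_0(v)=\eta_0(u)+\beta_0^{\mathsf T}z$, where $u=\alpha(\phi_0)^{\mathsf T}x$ and $x\in\mathbf R^d$. Here $\alpha(\phi)$ is a $d\times k$ matrix of rank $k<d$, continuously differentiable in a neighborhood of $\Phi$.

**Assumption 5.** *The vector $x$ has a Lebesgue density, $E|x|^2+E|z|^2<\infty$, and:*

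*(i) if $g(\alpha(\phi)^{\mathsf T}x)+\beta^{\mathsf T}z=m_0(v)$ almost surely for a measurable $g$, then $\theta=\theta_0$;*

*(ii) there are no $\phi\in\Phi$ and $\beta\ne0$ for which $\beta^{\mathsf T}z$ is almost surely a function of $\alpha(\phi)^{\mathsf T}x$;*

*(iii) $E\operatorname{Var}(w\mid u)$ is nonsingular.*

Write $\mathcal S^\nu$ for the $L^2$ Sobolev space of order $\nu$, and fix $\kappa>0$. In the *cubic spline setting*, $k=1$, $|\alpha(\phi)|=1$, $|x|\le1$, $\mathcal H=\mathcal S^2[-1,1]$ and $\langle\eta,D\eta\rangle=\kappa\int(\eta'')^2$. The space $\mathcal H_n$ is either $\mathcal H$ or a space of cubic splines on $[-1,1]$ with nonrandom knots. For example, $\alpha(\phi)=(1-|\phi|^2,2\phi)/(1+|\phi|^2)$ with $|\phi|\le1$ parametrizes the usual hemisphere.

**Theorem 4.** *Suppose that Assumptions 1 and 5 hold and that $\eta_0\in\mathcal H$. Put $\Omega=E\operatorname{Var}(w\mid u)$.*

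*(a) If $\mathcal H_n=\mathcal H=\mathcal S^\nu(\mathbf R^k)$ with $\nu>k/2+1$, and $D=\kappa I$, then (6) and (7) hold.*

*(b) In the cubic spline setting, let $\mathcal H_n=\mathcal H$ or let the largest knot gap be $o(n^{-1/3})$. Then (6) and (7) hold, both for $(\hat\theta,G)$ and for $(\tilde\theta,Q)$.*

There is no upper limit on the number of knots. The next result shows that the ordinary spline estimator also obeys Theorem 1 on fixed designs, whenever Assumptions 1 and 3 hold.

**Proposition 1.** *In the cubic spline setting with any knots, suppose that the sample covariance matrix of the $x_i$ is at least $c_0I$ and that $\|Z\|_2\le\sqrt n/c_0$. Then Assumption 2 holds and*

$$|\tau(\phi)-\tau(\phi')|\le L\sqrt n\,|\phi-\phi'|,$$

*where $L$ depends only on $c_0$, $\kappa$ and the map $\alpha$.*

## 3. Proofs of Theorems 1 and 2

**(1) Two lemmas.**

We use variable projection (Golub and Pereyra (1973)). Define $T_\phi:\mathcal H\to\mathbf R^n\oplus\mathcal H$ by $T_\phi\delta=(B_\phi\delta,D^{1/2}\delta)$. Then $T_\phi^*T_\phi=A_\phi\ge L^{-2}I$. The orthogonal projection on the range of $T_\phi$ is $P_\phi=T_\phi A_\phi^{-1}T_\phi^*$, and its upper left block is $H_\phi$.

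We identify $\xi\in\mathbf R^n$ with $(\xi,0)$ and put

$$\delta(\theta)=A_\phi^{-1}B_\phi^*(\mu-Z\beta),\qquad s(\theta)=(I-P_\phi)(\mu-Z\beta).$$

Thus $\mu-Z\beta=T_\phi\delta(\theta)+s(\theta)$ and $\rho(\theta)=\|s(\theta)\|$. Expanding $Q(\theta)=\|s(\theta)+(I-P_\phi)\epsilon\|^2$ gives

$$Q(\theta)=|\epsilon|^2+\rho(\theta)^2-W(\theta)-\sigma^2\tau(\phi), \tag{9}$$

where

$$W(\theta)=\epsilon^{\mathsf T}H_\phi\epsilon-\sigma^2\tau(\phi)-2\langle\epsilon,s(\theta)\rangle.$$

**Lemma 1.** *Let $r=\sqrt n|\theta-\theta'|$. Under Assumption 2 the following hold, with constants depending only on $L$.*

*(a) $\|P_\phi-P_{\phi'}\|_2\le\|(B_\phi-B_{\phi'})A_\phi^{-1/2}\|_2+\|(B_\phi-B_{\phi'})A_{\phi'}^{-1/2}\|_2\le2L^2r$.*

*(b) $\rho(\theta_0)\le LM$ and $\|\delta(\theta)\|\le C\{M+|\theta-\theta_0|+\rho(\theta)\}$.*

*(c) $\|s(\theta')-s(\theta)\|\le Cr\{1+\|\delta(\theta)\|+\rho(\theta)\}$.*

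*(d) $n-\tau(\phi)\ge cn$ for $n\ge n_0(L)$.*

*Proof.* We use primes for quantities at $\theta'$.

(a) We have $P-P'=(I-P')P-\{(I-P)P'\}^*$ and

$$(I-P')P=(I-P')(T-T')A^{-1/2}\cdot A^{-1/2}T^*.$$

The first and last factors are contractions, and $T-T'=(B-B',0)$. The other term is handled symmetrically.

(b) Inserting $\delta_0$ in the definition of $\rho(\theta_0)$ gives the first bound. By Assumption 2, $\|\delta(\theta)\|\le L\{n^{-1/2}|B\delta(\theta)|+\rho(\theta)\}$. Also

$$|B\delta(\theta)|=|H(\mu-Z\beta)|\le L\sqrt n(M+|\theta-\theta_0|).$$

(c) Since $Ps=0$ and $(I-P')T'=0$,

$$s'-s=(I-P')\{Z(\beta-\beta')+(B-B')\delta(\theta)\}+(P-P')s.$$

Now apply Assumption 2 and (a).

(d) We have $A\ge(1-1/n)(B^*B+L^{-2}I)$. The $n$ eigenvalues $g_j$ of $BB^*$ have average at most $L^2$. By concavity,

$$\tau\le\frac n{n-1}\sum_j\frac{g_j}{g_j+L^{-2}}\le\frac{n^2}{n-1}\cdot\frac{L^4}{L^4+1}.\qquad\square$$

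We need two standard inequalities for $F=\epsilon^{\mathsf T}V\epsilon-\sigma^2\operatorname{tr}V+\xi^{\mathsf T}\epsilon$, with $V$ and $\xi$ nonrandom. Under Assumption 1, Whittle (1960) gives

$$(E|F|^q)^{1/q}\le C(\|V\|_2+|\xi|). \tag{10}$$

For sub-Gaussian errors, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) and the usual bound for linear forms give

$$P\big(|F|>C\{(\|V\|_2+|\xi|)\sqrt x+\|V\|x\}\big)\le4e^{-x},\qquad x>0. \tag{11}$$

**Lemma 2.** *Suppose that Assumptions 2 and 3 hold. For $R\ge LM$ put $\Theta_R=\{\theta:\rho(\theta)\le R\}$ and*

$$\pi(R)=P\Big(\sup_{\Theta_R}|W(\theta)-W(\theta_0)|>R^2/16\Big).$$

*Under Assumption 1, $\pi(R)\le CR^{p-q}$. For sub-Gaussian errors, $\pi(R)\le7e^{-cR^2}$ when $R^2\ge Cp\log(ep)$, with constants depending only on $L$ and $K$.*

*Proof.* The set $\Theta_R$ contains $\theta_0$. In the metric $r=\sqrt n|\theta-\theta'|$ it lies in a ball of radius $2KR$. On this set $\|\delta(\theta)\|\le CR$, $\|s(\theta)\|\le R$ and $0\le H_\phi\le I$. Lemma 1 therefore gives, for $\theta,\theta'\in\Theta_R$,

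$$\|s(\theta)-s(\theta')\|+\|H_\phi-H_{\phi'}\|_2\le CR\min(r,1),\qquad \|H_\phi-H_{\phi'}\|\le C\min(r,1).$$

For each $j\ge0$, choose a $2^{-j}$-net in $\Theta_R$ with at most $N_j=(5KR2^j)^p$ points. Link each point of level $0$ to $\theta_0$. Link each point of level $j\ge1$ to a nearest point of level $j-1$. Since $W$ is continuous, the supremum is at most the sum over $j$ of the largest increment of $W$ along a link of level $j$.

By (10), the $L^q$ norm of this sum is at most

$$C\sum_jN_j^{1/q}2^{-j}R\le CR^{1+p/q}.$$

Markov's inequality proves the first claim.

For the second, apply (11) to each link of level $j$, with $x+j+\log N_j$ in place of $x$. Outside an event of probability $7e^{-x}$, the sum is at most $C(R\sqrt{x'}+x')$, where $x'=x+p\log(eR)$. Take $x=cR^2$ with $c$ small. The condition on $R$, with $C$ large, ensures $p\log(eR)\le cR^2$. $\square$

**(2) Proof of existence.**

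The functions $Q$ and $G$ are continuous, by Lemma 1. Assumption 3 gives $Q(\theta)^{1/2}\ge\rho(\theta)-|\epsilon|\to\infty$ as $|\theta|\to\infty$. Since $G\ge Q/n$ and $\Theta$ is closed, both minima are attained.

**(3) Proof of root-n consistency.**

Write $\hat\sigma^2=G(\theta_0)$ and $\tau_0=\tau(\phi_0)$. From (9),

$$\{n-\tau(\phi)\}\{G(\theta)-G(\theta_0)\}=\rho(\theta)^2-\rho(\theta_0)^2-W(\theta)+W(\theta_0)+(\hat\sigma^2-\sigma^2)\{\tau(\phi)-\tau_0\}. \tag{12}$$

The difference $Q(\theta)-Q(\theta_0)$ equals the right side with $\hat\sigma^2$ replaced by zero. Moreover,

$$(n-\tau_0)(\hat\sigma^2-\sigma^2)=\rho(\theta_0)^2+2\langle\epsilon,s(\theta_0)\rangle+\epsilon^{\mathsf T}(I-H_{\phi_0})\epsilon-\sigma^2(n-\tau_0).$$

Hence, by Lemma 1 and (10) or (11),

$$|\hat\sigma^2-\sigma^2|\le C(M^2+t^2+t\sqrt n)/n \tag{13}$$

outside an event of probability $t^{-2}$, or $e^{-t^2}/2$ in the sub-Gaussian case.

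On $\Theta_R$,

$$|\tau(\phi)-\tau_0|\le\min\{n,\sqrt n\|H_\phi-H_{\phi_0}\|_2\}\le\min(n,C\sqrt nR).$$

Given (13), the last term in (12) is thus at most $C(M^2+t^2+tR)$ in absolute value on $\Theta_R$. For the ordinary estimator, (5) bounds the corresponding term by $CR$.

Let $R_0=C_1Mt$ in the moment case and $R_0=C_1\{M+\sqrt{p\log(ep)}+t\}$ in the sub-Gaussian case. Put $R_j=2^jR_0$. Suppose that (13) holds and that none of the events in Lemma 2 occurs for $R=R_1,R_2,\dots$. If $R_{j-1}<\rho(\hat\theta)\le R_j$ for some $j\ge1$, then (12) and $G(\hat\theta)\le G(\theta_0)$ give

$$R_j^2/4\le L^2M^2+R_j^2/16+C(M^2+t^2+tR_j).$$

This is impossible for large $C_1$. So $\rho(\hat\theta)\le R_0$, and $\sqrt n|\hat\theta-\theta_0|\le2KR_0$.

Finally, $\sum_{j\ge1}\pi(R_j)$ is at most $Ct^{p-q}$ in the moment case and $e^{-t^2}/2$ in the sub-Gaussian case. This proves (3) and (4). The argument for $\tilde\theta$ is identical. $\square$

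**(4) Proof of Theorem 2.**

Theorem 1 shows that (b) implies (c), and (c) implies (a) trivially. Assume (a), and take $(\phi_0,\delta_0)\in\mathcal P_n(\gamma/2)$ and $\phi\in\Phi$.

If $\rho(\phi)>\gamma\sqrt n/2$, then $\sqrt n|\phi-\phi_0|\le2\operatorname{diam}(\Phi)\rho(\phi)/\gamma$, as required.

Otherwise $(\phi,\delta(\phi))\in\mathcal P_n(\gamma)$. By Lemma 1(b), both parameter points satisfy the norm restriction in (a) with $M'=C'\{M+\rho(\phi)\}$. The Kullback–Leibler divergence between their distributions is at most $J=\rho(\phi)^2/(2\sigma^2)$. Every test between them therefore has an error probability of at least $e^{-J}/4$ (Tsybakov (2009), Theorem 2.2).

Put $t^2=J+2$. If $\sqrt n|\phi-\phi_0|>2C(M'+t)$, then $\check\phi$ yields a test with both error probabilities at most $e^{-J-2}<e^{-J}/4$, a contradiction. Thus $\sqrt n|\phi-\phi_0|\le2C(M'+t)\le K\{M+\rho(\phi)\}$ for a constant $K$. $\square$

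## 4. Proof of Theorem 3

For a unit vector $e$ and $\delta\in\mathcal H$, apply Assumption 4(iii) at $(\theta_0+te,\delta_0-t\delta)$ and let $t\downarrow0$. This gives

$$P\big(|e^{\mathsf T}w-\langle\delta,B(\phi_0,v)\rangle|\ge c_0\big)\ge c_0.$$

Hence $e^{\mathsf T}\Omega e\ge c_0^3$, and $\Omega$ is nonsingular.

Put $\Sigma_n(\phi)=n^{-1}B_\phi^*B_\phi$. The law of large numbers in Hilbert–Schmidt norm, the Lipschitz condition and compactness give $\sup_\phi\|\Sigma_n(\phi)-\Sigma(\phi)\|=o_p(1)$. So Assumption 2 holds for a fixed $L$ with probability tending to one, on $\mathcal H$ and hence on $\mathcal H_n$.

We apply Section 3 on $\mathcal H_n$, conditionally on the design, with coefficient $\delta_n$ and $b=B_{\phi_0}(\delta_0-\delta_n)$. By Assumption 4(iv), $|b|=o_p(1)$. We work on the event that Assumption 2 holds and $M\le\|\delta_0\|+2$.

**(1) Proof of separation.**

We show that Assumption 3 holds for a fixed $K$ with probability tending to one. Only $t=|\theta-\theta_0|\ge n^{-1/2}$ needs attention. Put $f=(\mu-Z\beta)/t$ and $\Gamma_\phi=I+B_\phi B_\phi^*$, and define

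$$F(\phi,f)^2=\min_{\delta\in\mathcal H}\{|f-B_\phi\delta|^2+\|\delta\|^2\}=f^{\mathsf T}\Gamma_\phi^{-1}f.$$

The Cholesky factorization of $\Gamma_\phi$ gives the sequential identity for ridge regression (see Zhdanov and Kalnishkan (2013)):

$$F(\phi,f)^2=\sum_{i=1}^n\frac{(f_i-\hat f_i)^2}{\gamma_i},\qquad \gamma_i\ge1,\qquad \prod_i\gamma_i=\det\Gamma_\phi. \tag{14}$$

Here $\hat f_i=\langle\delta^{(i)},B(\phi,v_i)\rangle$, and $\delta^{(i)}$ is the ridge fit to $f_1,\dots,f_{i-1}$.

For fixed $\theta$, $\delta^{(i)}$ depends only on $v_1,\dots,v_{i-1}$, and

$$f_i-\hat f_i=\{m_0(v_i)-m(v_i;\theta,t\delta^{(i)})\}/t.$$

By Assumption 4(iii) and Azuma's inequality, at least $c_0n/2$ indices satisfy $|f_i-\hat f_i|\ge c_0$, outside an event of probability $\exp(-c_0^2n/8)$.

Next let $\Pi_J$ project on the first $J$ vectors of an orthonormal basis of $\mathcal H$. Then

$$\log\det\Gamma_\phi\le J\log(1+L^2n)+\sum_i\|(I-\Pi_J)B(\phi,v_i)\|^2.$$

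The set $B(\Phi,v)$ is compact, so dominated convergence gives $E\sup_\phi\|(I-\Pi_J)B(\phi,v)\|^2\to0$ as $J\to\infty$. Therefore $\sup_\phi\log\det\Gamma_\phi=o_p(n)$. Uniformly in $\phi$, only $o_p(n)$ of the $\gamma_i$ exceed $2$. By (14), with probability tending to one, $F^2\ge c_0^3n/8$ simultaneously on any given set of polynomially many values of $\theta$.

The triples $(\phi,1/t,\beta/t)$ lie in a ball of radius $C\sqrt n$. Choose from among them an $n^{-2}$-net of polynomial size. Lemma 1(a) with $D=I$ gives

$$|F(\phi,f)-F(\phi',f')|\le|f-f'|+C\sqrt n\,|\phi-\phi'|\,|f|.$$

Since $|\mu|+\|Z\|\le C\sqrt n$ and $|f|\le Cn$, moving to the net changes $F$ by $O(n^{-1/2})$. So $F\ge c\sqrt n$ for all the $\theta$ considered. Using $\delta(\theta)/t$ in the definition of $F$, and then Lemma 1(b), we get

$$c\sqrt n\,t\le\rho(\theta)+\|\delta(\theta)\|\le C\{M+t+\rho(\theta)\}.$$

For large $n$ this is Assumption 3. Theorem 1 now gives existence and $\sqrt n(\hat\theta-\theta_0)=O_p(1)$. Under (5) the same holds for $\tilde\theta$.

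**(2) Local stability of the projection.**

Define a random seminorm on $\mathcal H$ by

$$N(\xi)=\sup_{|\phi-\phi_0|\le n^{-1/4}}\ \sup_{0\ne\delta\in\mathcal H}\frac{|\langle\xi,\delta\rangle|}{\|T_\phi\delta\|}\le L\|\xi\|.$$

Since $|\langle\Sigma_n(\phi)\zeta,\delta\rangle|\le Ln^{-1/2}\|\zeta\|\,|B_\phi\delta|$, we have

$$N(\Sigma(\phi_0)\zeta)\le L\|\zeta\|\Big\{n^{-1/2}+\sup_{|\phi-\phi_0|\le n^{-1/4}}\|\Sigma_n(\phi)-\Sigma(\phi_0)\|\Big\}=o_p(1).$$

Let $\mathcal R$ be the closure of the range of $\Sigma(\phi_0)$. Because $N$ is $L$-Lipschitz,

$$\sup_{\xi\in\mathcal C}N(\xi)=o_p(1)\quad\text{for every compact }\mathcal C\subset\mathcal R. \tag{15}$$

We have $\mathcal R=\{\ker\Sigma(\phi_0)\}^\perp$. By separability and Assumption 4(ii), both $B(\phi_0,v)$ and $\dot B_j(v)$ lie in $\mathcal R$ almost surely. Each has arbitrarily small second moment outside a suitable compact set. Hence (15) gives

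$$\frac1n\sum_iN(\dot B_j(v_i))^2=o_p(1),\qquad \frac{\tau_0}n\le\frac1n\sum_iN(B(\phi_0,v_i))^2=o_p(1). \tag{16}$$

From now on $\theta=\theta_0+h/\sqrt n$ with $|h|\le R$, and remainders are uniform in $h$ unless stated otherwise. Dominated convergence gives

$$\sum_i\sup_h\Big\|B(\phi,v_i)-B(\phi_0,v_i)-\sum_j(\phi_j-\phi_{0j})\dot B_j(v_i)\Big\|^2=o_p(1). \tag{17}$$

With $\phi'=\phi_0$, the square of each of the two middle terms in Lemma 1(a) is at most $\sum_iN(B(\phi,v_i)-B(\phi_0,v_i))^2$. Writing $P_0=P_{\phi_0}$, we conclude from (16) and (17) that

$$\|P_\phi-P_0\|_2=o_p(1). \tag{18}$$

**(3) Proof of asymptotic normality.**

Let $\mathbf w$ and $\mathbf a$ be the $n\times p$ matrices with rows $w(v_i)^{\mathsf T}$ and $a(v_i)^{\mathsf T}$, and denote their columns by $\mathbf w_j$ and $\mathbf a_j$. The vectors $a_j(v_i)B(\phi_0,v_i)$ lie in $\mathcal R$ and have mean zero and finite second moment. Their sum divided by $\sqrt n$ is tight, by the central limit theorem in Hilbert space. So (15) gives

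$$n^{-1/2}\|P_0\mathbf a_j\|\le N\Big(n^{-1/2}\sum_ia_j(v_i)B(\phi_0,v_i)\Big)=o_p(1). \tag{19}$$

For any $\delta\in\mathcal H$, choose a sequence in $\mathcal H_n$ converging to $\delta$. Comparison with this sequence gives

$$n^{-1}\|(I-P_0)(\mathbf w_j-\mathbf a_j)\|^2\le E\{w_j-a_j-\langle\delta,B(\phi_0,v)\rangle\}^2+o_p(1).$$

The expectation can be made arbitrarily small, since $w_j-a_j\in\mathcal T$. Together with (19),

$$n^{-1/2}\|(I-P_0)\mathbf w_j-\mathbf a_j\|=o_p(1). \tag{20}$$

Put $\xi_n=(b,-D^{1/2}\delta_n)$, which is bounded. Then

$$s(\theta)=(I-P_\phi)\{\xi_n-Z(\beta-\beta_0)-(B_\phi-B_{\phi_0})\delta_n\}.$$

By (17), (18) and (20),

$$\|s(\theta)-s(\theta_0)+n^{-1/2}\mathbf ah\|=o_p(1). \tag{21}$$

Also $\langle s(\theta_0),\mathbf a_j\rangle=b^{\mathsf T}\mathbf a_j-\langle\xi_n,P_0\mathbf a_j\rangle=o_p(\sqrt n)$, by (19). Therefore

$$\rho(\theta)^2-\rho(\theta_0)^2=h^{\mathsf T}\Omega h+o_p(1).$$

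Let $S_n=n^{-1/2}\sum_ia(v_i)\epsilon_i$. For each fixed $h$, (10), (18) and (21) give

$$W(\theta)-W(\theta_0)=2h^{\mathsf T}S_n+o_p(1).$$

By Lemma 1 and (10), the increments of $W$ on $|h|\le R$ have conditional $L^q$ norm at most $C_R|h-h'|$. Since $q>p$, Kolmogorov's tightness criterion makes the last expansion uniform in $h$.

Finally, $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$ by (13), and $\tau(\phi)-\tau_0=o_p(\sqrt n)$ by (18). Substituting in (12) and using (16), we obtain

$$n\{G(\theta)-G(\theta_0)\}=h^{\mathsf T}\Omega h-2h^{\mathsf T}S_n+o_p(1). \tag{22}$$

Both $\hat h=\sqrt n(\hat\theta-\theta_0)$ and $h^*=\Omega^{-1}S_n$ are tight. Comparing (22) at these two points gives $(\hat h-h^*)^{\mathsf T}\Omega(\hat h-h^*)=o_p(1)$, which proves (6). It also gives $n\{G(\theta_0)-G(\hat\theta)\}=S_n^{\mathsf T}\Omega^{-1}S_n+o_p(1)$. Since $G(\theta_0)\to\sigma^2$ in probability, (7) follows.

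Under (8), $Q(\theta)-Q(\theta_0)$ equals the right side of (22), and $Q(\theta_0)/n\to\sigma^2$ in probability. The same argument then applies to $\tilde\theta$. $\square$

## 5. Proofs of Theorem 4 and Proposition 1

**(1) Proof of identification.**

Suppose that $\alpha_j\to\alpha$, all of rank $k$, and put

$$\Lambda_j=I+\alpha_j(\alpha_j^{\mathsf T}\alpha_j)^{-1}(\alpha-\alpha_j)^{\mathsf T}. \tag{23}$$

Then $\alpha_j^{\mathsf T}\Lambda_j=\alpha^{\mathsf T}$ and $\Lambda_j\to I$. Since $x$ has a density, the law of $\Lambda_jx$ converges to that of $x$ in total variation.

We claim that any limit in probability of variables $g_j(\alpha_j^{\mathsf T}x)$ is a function of $\alpha^{\mathsf T}x$. Such a limit has the form $f(x)$. Convergence in total variation gives $g_j(\alpha^{\mathsf T}x)-f(\Lambda_jx)\to0$ in probability. Combined with Lusin's theorem, it also gives $f(\Lambda_jx)\to f(x)$ in probability. So $g_j(\alpha^{\mathsf T}x)\to f(x)$ in probability, which proves the claim.

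Suppose now that Assumption 4(iii) fails for every $c_0$. Then there are links $\eta_j$ and points $\theta_j$, with $t_j=|\theta_j-\theta_0|>0$, such that

$$t_j^{-1}\{\eta_j(\alpha(\phi_j)^{\mathsf T}x)+\beta_j^{\mathsf T}z-m_0(v)\}\to0\quad\text{in probability}.$$

Along a subsequence, $\phi_j\to\phi^*$ and one of three cases occurs.

(i) $\theta_j\to(\phi^*,\beta^*)\ne\theta_0$. By the claim, $m_0(v)-\beta^{*\mathsf T}z$ is a function of $\alpha(\phi^*)^{\mathsf T}x$.

(ii) $t_j\to\infty$ and $\beta_j/t_j\to e\ne0$. Then $e^{\mathsf T}z$ is a function of $\alpha(\phi^*)^{\mathsf T}x$.

(iii) $t_j\to0$ and $(\theta_j-\theta_0)/t_j\to e\ne0$. Then $t_j^{-1}(\eta_0-\eta_j)(\alpha(\phi_j)^{\mathsf T}x)\to e^{\mathsf T}w$ in probability, so $e^{\mathsf T}w$ is a function of $u$.

Each case contradicts the corresponding part of Assumption 5. Hence Assumption 4(iii) holds.

In both parts of Theorem 4, the elements of $\mathcal H$ are continuously differentiable. The gradient of such a function vanishes almost everywhere on its zero set, and $u$ has a density. This gives the implication in Assumption 4(ii). Smooth compactly supported functions are dense in $L^2$ of the law of $u$, so $a=w-E(w\mid u)$.

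**(2) Proof of Theorem 4(a).**

Let $\psi_u$ represent evaluation at $u$, so that $B(\phi,v)=\psi_{\alpha(\phi)^{\mathsf T}x}$. Under the Fourier isometry of $\mathcal S^\nu$ into $L^2$, $\psi_u$ is a constant multiple of $e^{-iu^{\mathsf T}\omega}(1+|\omega|^2)^{-\nu/2}$. For $\nu>k/2+1$,

$$\int|\omega|^2(1+|\omega|^2)^{-\nu}d\omega<\infty.$$

So $u\mapsto\psi_u$ is bounded and continuously differentiable, with bounded derivative. The remaining parts of Assumption 4 hold with $\ell(v)=C|x|$, and Theorem 3 applies. $\square$

**(3) Proof of Proposition 1.**

Identify $\eta\in\mathcal H$ isometrically with $(\eta(-1),\eta'(-1),\eta'')\in\mathbf R^2\oplus L^2[-1,1]$. Evaluation at $u$ is represented by $\psi_u=(1,u+1,(u-\cdot)_+)$. This map has a continuous derivative $\psi_u'$, with $\|\psi'_u\|^2\le3$.

Every $\eta$ differs from its tangent line at $-1$ by at most $2\|\eta''\|_{L^2}$. The coefficients of a line are controlled by its sample mean square whenever the points $u_i\in[-1,1]$ have sample variance at least $c_0$. These facts give Assumption 2.

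Regard $\tau$ as a function of such points $u_1,\dots,u_n$, and write $\tau_i=\partial\tau/\partial u_i$. Differentiating $H=BA^{-1}B^*$ gives

$$\tau_i=2\langle\psi'_{u_i},A^{-1}B^*(I-H)e_i\rangle, \tag{24}$$

where $e_i$ is the $i$th coordinate vector. We prove that

$$\sum_i\tau_i^2\le C. \tag{25}$$

Since $(I-H)H(I-H)\le H$, the Cauchy–Schwarz inequality gives $\tau_i^2\le4g_iH_{ii}$, where

$$g_i=\sup_{\langle\eta,A\eta\rangle\le1}\eta'(u_i)^2,\qquad H_{ii}=\sup_{\langle\eta,A\eta\rangle\le1}\eta(u_i)^2\le1.$$

Both suprema increase with the function space. It is therefore enough to bound $\sum_ig_iH_{ii}$ for the full space $\mathcal H$.

Order the points. Divide them into consecutive groups with $3\le\sum H_{ii}<4$ in each, apart from a final group with $\sum H_{ii}<3$. Since $g_i\le3L^2$, the final group contributes at most $9L^2$.

Take any other group $\mathcal G$. Let $l$ be its range, $\bar u$ its mean, and $V=\sum_{\mathcal G}(u_i-\bar u)^2$. If $\langle\eta,A\eta\rangle\le1$, the Taylor remainders

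$$R_i(\eta)=\eta(u_i)-\eta(\bar u)-\eta'(\bar u)(u_i-\bar u)$$

satisfy $R_i(\eta)^2\le l(u_i-\bar u)^2/\kappa$.

Let $\Pi$ project $\mathbf R^{\mathcal G}$ on the span of the vectors $(1)$ and $(u_i)$. Let $R$ be the operator $\eta\mapsto(R_i(\eta))_{i\in\mathcal G}$, and let $B_{\mathcal G}$ consist of the rows of $B$ in $\mathcal G$. Then $(I-\Pi)B_{\mathcal G}=(I-\Pi)R$ and $B_{\mathcal G}A^{-1}B_{\mathcal G}^*\le I$. Splitting the trace along $\Pi$ gives

$$3\le\sum_{\mathcal G}H_{ii}\le2+\operatorname{tr}(RA^{-1}R^*)\le2+lV/\kappa.$$

Hence $lV\ge\kappa$. Now $V\eta'(\bar u)=\sum_{\mathcal G}(u_i-\bar u)\{\eta(u_i)-R_i(\eta)\}$, so

$$|\eta'(\bar u)|\le V^{-1/2}\{1+(lV/\kappa)^{1/2}\}\le2(l/\kappa)^{1/2}.$$

Also $|\eta'(u_i)-\eta'(\bar u)|\le(l/\kappa)^{1/2}$. Thus $g_i\le9l/\kappa$ on $\mathcal G$. The ranges of the groups add up to at most $2$, and so

$$\sum_ig_iH_{ii}\le72/\kappa+9L^2.$$

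This proves (25). Integrating along the great circle from $\alpha(\phi)$ to $\alpha(\phi')$ proves the proposition. $\square$

**(4) Proof of Theorem 4(b).**

Let $\Delta$ be the largest knot gap, with $\pm1$ counted as knots, and let $\Pi_n$ be the orthogonal projection on $\mathcal H_n$. Linear interpolation of $(u-\cdot)_+$ shows that $\|(I-\Pi_n)\psi_u\|^2\le\Delta^3$. Also $\Pi_n\to I$ strongly. With $\delta_n=\Pi_n\eta_0$,

$$\sup_u|\eta_0(u)-\delta_n(u)|\le\|\eta_0\|\Delta^{3/2}=o(n^{-1/2}).$$

So Assumption 4(iv) holds. The covariance matrix of $x$ is nonsingular, so the first two paragraphs of step (3) give Assumption 4(i) and differentiability. Theorem 3 therefore applies to $\hat\theta$. Proposition 1 gives (5), and it remains to prove (8).

*Reduction to the full space.* Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the vectors $(1)$ and $(u_i)$ in $\mathbf R^n$. Let $\Gamma$ be $\kappa^{-1}$ times the Gram matrix of the functions $(u_i-\cdot)_+$. Eliminating the unpenalized line gives, for the full space,

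$$I-H=O(I+O^{\mathsf T}\Gamma O)^{-1}O^{\mathsf T}.$$

The same formula holds for the spline space, with a matrix $\Gamma_n\le\Gamma$ such that $\operatorname{tr}(\Gamma-\Gamma_n)\le n\Delta^3/\kappa$. By the resolvent identity,

$$0\le\tau_{\rm full}-\tau_{\rm spline}\le n\Delta^3/\kappa. \tag{26}$$

It thus suffices to prove (8) for the full space. Applying (26) to equally spaced knots with $\Delta$ of order $n^{-1/4}$ also gives $\tau_{\rm full}\le Cn^{1/4}$.

*Smooth displacements.* Let $\chi$ be smooth, with compact support in $(-1,1)$ and $|\chi|\le1$. Put $\eta_j=A^{-1}\psi_{u_j}$, so that $\|\eta_j\|^2\le L^2H_{jj}$. The normal equations are

$$\kappa\int\eta_j''g''=\sum_i(I-H)_{ij}\,g(u_i),\qquad g\in\mathcal H.$$

They show that $\eta_j''$ is continuous and piecewise linear, so we may take $g=\chi\eta_j'$. By (24) and an integration by parts,

$$\sum_i\tau_i\chi(u_i)=2\kappa\sum_j\int\eta_j''(\chi\eta_j')''=\kappa\sum_j\int\big\{3\chi'(\eta_j'')^2+2\chi''\eta_j'\eta_j''\big\}.$$

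Consequently

$$\Big|\sum_i\tau_i\chi(u_i)\Big|\le C_\chi\tau\le C'_\chi n^{1/4}. \tag{27}$$

*General displacements.* Take any nonrandom sequence $\phi_n\to\phi_0$, and put $\alpha_n=\alpha(\phi_n)$ and $u_i=\alpha_n^{\mathsf T}x_i$. We show that

$$n^{-1/2}\sum_i\tau_ix_i=o_p(1). \tag{28}$$

Let $\xi$ be one coordinate of $x$. Put $f_n(t)=E(\xi\mid\alpha_n^{\mathsf T}x=t)$ and $f(t)=E(\xi\mid u=t)$, and write

$$\xi_i=\{\xi_i-f_n(u_i)\}+\{f_n(u_i)-\chi(u_i)\}+\chi(u_i).$$

The bound (25) holds on an event that is determined by the $u_i$ and has probability tending to one. Given the $u_i$, the first term contributes to $\sum_i\tau_i\xi_i$ a centered sum with bounded variance. The third term contributes $O_p(n^{1/4})$, by (27).

For the second term, note that

$$E|(f_n-\chi)(\alpha_n^{\mathsf T}x)|=\sup_{|g|\le1}E\big[\{\xi-\chi(\alpha_n^{\mathsf T}x)\}g(\alpha_n^{\mathsf T}x)\big].$$

Replace $x$ on the right by $\Lambda_nx$, where $\Lambda_n$ is given by (23) with $\alpha=\alpha(\phi_0)$. Convergence in total variation and boundedness of $x$ show that this quantity is at most $E|(f-\chi)(u)|+o(1)$. Since $|f_n-\chi|\le2$, the limit superior of $E(f_n-\chi)^2(\alpha_n^{\mathsf T}x)$ can be made arbitrarily small by the choice of $\chi$. The Cauchy–Schwarz inequality, (25) and Markov's inequality now prove (28).

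For fixed $h$, the difference $\tau(\phi_0+h/\sqrt n)-\tau(\phi_0)$ is the integral over $t\in[0,1]$ of

$$n^{-1/2}\sum_i\tau_i\,x_i^{\mathsf T}\dot\alpha(\phi_0+th/\sqrt n)\,h,$$

where $\dot\alpha$ is the Jacobian of $\alpha$ and the $\tau_i$ are evaluated at $\phi_0+th/\sqrt n$. On the event that the sample covariance matrix is at least $c_0I$, this integrand is bounded, by (25). For each $t$ it tends to zero in probability, by (28). So the integral tends to zero in probability. Proposition 1 makes the convergence uniform over $|h|\le R$. This proves (8), and Theorem 3 applies to $\tilde\theta$. $\square$

## References

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* **92**, 477-489.

Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. *Ann. Statist.* **39**, 3032-3061.

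Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Golub, G. H. and Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* **10**, 413-432.

Härdle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* **21**, 157-178.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Kuchibhotla, A. K. and Patra, R. K. (2020). Efficient estimation in single index models through smoothing splines. *Bernoulli* **26**, 1587-1618. arXiv:1612.00068.

Ma, Y. and Zhu, L. (2014). On estimation efficiency of the central mean subspace. *J. Roy. Statist. Soc. Ser. B* **76**, 885-901.

Mendelson, S. (2015). Learning without concentration. *J. ACM* **62**, Article 21.

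Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* **25**, 2555-2591.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**, 302-305.

Yu, Y. and Ruppert, D. (2002). Penalized spline estimation for partially linear single-index models. *J. Amer. Statist. Assoc.* **97**, 1042-1054.

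Yu, Y. and Ruppert, D. (2004). Root-n consistency of penalized spline estimator for partially linear single-index models under general Euclidean space. *Statist. Sinica* **14**, 449-455.

Zhdanov, F. and Kalnishkan, Y. (2013). An identity for kernel ridge regression. *Theoret. Comput. Sci.* **473**, 157-178.
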